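# Recovery of the phase response curve from the widths of locking intervals under an amplitude-modulated high-frequency force

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequency interval in which limit cycle oscillators lock to the envelope of a high-frequency force keeps its width when the envelope is shifted or inverted. We show, within the leading-order phase reduction, that the widths hide nothing else. Taken over all envelopes, they determine an arbitrary effective phase response curve (PRC) up to a shift, a sign, and an additive constant. Two nonconstant bang-bang envelopes that give equal widths for every oscillator differ only by a shift and possibly an inversion. If the normalized widths are known with error $\delta$, the first $N$ Fourier coefficients of the PRC are determined, up to the same ambiguity, with error $O(N^2\delta)$. The order $N^2$ is optimal. Envelopes with two pulses per period distinguish analytic PRCs, while envelopes with one pulse do not. For smooth PRCs no fixed number of pulses is enough.

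## I. INTRODUCTION

A self-sustained oscillator adopts the rhythm of a periodic force if its natural frequency lies in a certain range, the locking interval [1,2]. The width of this interval is a basic characteristic of injection-locked circuits [3]. In coordinated reset neurostimulation [4] it governs how many neurons follow the stimulus.

Much work has gone into computing the best force from a known phase response curve (PRC). Examples are the optimal waveforms for weakly forced oscillators [5] and for subharmonic entrainment [6]. The PRC itself is usually obtained from phase measurements, either by recording the shifts caused by short stimuli [7] or by fitting a phase model to time series [8].

Pyragas and Novičenko [9] derived a phase equation for an amplitude-modulated high-frequency (AMHF) force, in which the squared envelope acts through an effective PRC. Novičenko and Ratas [10] maximized the width of the resulting locking interval and found bang-bang envelopes. They also noticed that an envelope $\psi$ and its inversion $\sqrt{1-\psi^2}$ give the same width for every oscillator.

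Here we ask whether inversion, together with the obvious symmetries, is the only coincidence of this kind. The width is symmetric in the squared envelope and the PRC, so this is also an inverse problem: do the widths alone determine the PRC? Such data contain no phase information, and they are unaffected by a common displacement of the two edges of each interval.

Two lines of mathematical work come closest. A single edge of the locking interval is a max filter in the sense of Cahill *et al.* [11], and Qaddura [12] proved that sufficiently many generic max filters stably determine a trigonometric polynomial up to a shift. The width gives only the difference of two edges, and we will see that this makes the recovery substantially harder. Győry and Molnár [13] classified the linear bijections of spaces of continuous functions that preserve the diameter of the range. Uniqueness for PRCs with no vanishing harmonic can be deduced from results of that type, but without an error estimate.

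We prove uniqueness for every PRC, together with an error estimate of optimal order. We also find how many pulses a bang-bang envelope needs for this purpose: two for analytic PRCs, and an unbounded number for smooth ones. All results concern the leading-order width given by the phase reduction.

Section II recalls the formula for the width. Section III proves the uniqueness and the error estimate. Section IV treats envelopes with few pulses, and Sec. V summarizes.

## II. LOCKING INTERVAL UNDER AN AMPLITUDE-MODULATED HIGH-FREQUENCY FORCE

Consider a limit cycle oscillator driven in its first variable,
$$\dot{\mathbf x}=\mathbf f(\mathbf x)+\mathbf e_1K\psi(\Omega t)\varphi(\omega t),\qquad \omega\gg\Omega .$$
The envelope $\psi$ and the zero-mean carrier $\varphi$ are $2\pi$-periodic, and $|\psi|\le1$. Let $A=K/\omega$, let $\Phi$ be the zero-mean antiderivative of $\varphi$, and let $\langle\cdot\rangle$ denote the average over a period. The effective PRC $z$ is the scalar product of the infinitesimal PRC with $\partial^2\mathbf f/\partial x_1^2$ on the cycle, rescaled to period $2\pi$.

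Put $u=\psi^2$ and $\operatorname{osc}H=\max H-\min H$. To leading order, the natural frequencies that lock to the envelope fill an interval of width $\Delta\Omega=\frac12\Omega A^2\langle\Phi^2\rangle\,W(z,u)$, where [9,10]
$$W(z,u)=\operatorname{osc}H,\qquad H(\chi)=\frac1{2\pi}\int_0^{2\pi}z(\chi+s)\,u(s)\,ds. \tag{1}$$
We take Eq. (1) as the model. The same expression gives the locking range under a weak direct force, with $z$ the ordinary PRC [5,6], so the results apply to that case too.

From now on an *envelope* is a measurable $2\pi$-periodic function $u$ with $0\le u\le1$, and its *power* is $\langle u\rangle$. It is *bang-bang* if it is the indicator function of finitely many arcs, called pulses. A PRC may be any bounded measurable real $2\pi$-periodic function. Functions that agree almost everywhere are identified.

Every trigonometric polynomial $z$ occurs as an effective PRC. Indeed, take a real polynomial $Z$ in $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ with $Z(e^{is})=z(s)$, and consider
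$$\dot x_1=-x_1,\qquad \dot\zeta=(1+i)\zeta-|\zeta|^2\zeta+\tfrac i2x_1^2Z(\zeta)\zeta .$$

We call two functions *equivalent*, $w\sim z$, if
$$w(s)=\sigma z(s+\tau)+\text{const}\qquad\text{for some }\sigma=\pm1,\ \tau\in\mathbb R .$$
By Eq. (1), $W(z,u)=W(u,z)$, and $W$ does not change when either argument is replaced by an equivalent one. The inversion symmetry of Ref. [10] is the case $u\mapsto1-u$.

## III. RECOVERY OF THE EFFECTIVE PRC

Write $z_n=\langle ze^{-ins}\rangle$. We measure the difference between the first $N$ harmonics of two PRCs by
$$d_N(z,w)=\min_{\sigma=\pm1,\ \tau}\ \max_{1\le n\le N}|w_n-\sigma e^{in\tau}z_n| .$$
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Theorem 1.** *Let $z,w$ be PRCs and $N\ge1$. Suppose that $|W(z,u)-W(w,u)|\le\delta$ for every envelope $u$ that is the sum of $1/2$ and at most three harmonics with orders in $\{1,\dots,N\}$. Then*
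$$d_N(z,w)\le CN^2\delta. \tag{2}$$
*The order $N^2$ is optimal. For every $N\ge6$ there are trigonometric polynomials $z,w$ of degree at most $N$ with $d_N(z,w)\ge1/3$ and $|W(z,u)-W(w,u)|\le270/N^2$ for all envelopes.*

**Corollary.** *(a) Fix $P\in(0,1)$. Two PRCs give equal widths for all bang-bang envelopes of power $P$ if and only if they are equivalent.*

*(b) Two envelopes give equal widths for all oscillators if and only if they are equivalent. For nonconstant bang-bang envelopes, this means that one is a shift of the other or of its inversion.*

We first derive the corollary, in which only the "only if" parts need proof. Let $u$ be an envelope of power $P$. Divide the period into small cells, and on each cell replace $u$ by one pulse with the same integral. As the cells shrink, these bang-bang envelopes converge to $u$ when tested against any $L^1$ function. The shifts of $z$ form a compact subset of $L^1$, so the functions $H$ converge uniformly.

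Thus in (a) the widths agree for all envelopes of power $P$. They also agree at power $1/2$, because $W(z,P+\kappa(u-\frac12))=\kappa W(z,u)$ for $\kappa=2\min(P,1-P)$. Theorem 1 now gives $d_N=0$ for all $N$. The corresponding sets of pairs $(\sigma,\tau\bmod2\pi)$ are nonempty, compact, and nested. A common element gives $w\sim z$.

For (b), use $W(z,u)=W(u,z)$ and the realization of trigonometric polynomials in Sec. II. Theorem 1 then applies to the two envelopes with $\delta=0$, and we conclude in the same way.

The rest of this section proves Theorem 1.

### A. Reduction to the phases of the harmonics

We may assume $\delta>0$, since the case $\delta=0$ follows by a limit. We have
$$\langle z(\chi+s)\cos(ns+\beta)\rangle=\operatorname{Re}\big(z_ne^{in\chi-i\beta}\big). \tag{3}$$
The envelope $(1+\cos ns)/2$ therefore has width $|z_n|$, and $\big||z_n|-|w_n|\big|\le\delta$ for $1\le n\le N$.

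Let $\Gamma$ be a large absolute constant, and put
$$\varepsilon=\frac1{\Gamma N^2},\qquad \Lambda=\{1\le n\le N:\ |z_n|\ge\delta/\varepsilon\}.$$
For the harmonics outside $\Lambda$ we have $|z_n|+|w_n|\le(2\Gamma+1)N^2\delta$. They satisfy the required bound for any $\sigma$ and $\tau$, so we may assume that $\Lambda$ is nonempty. For $n\in\Lambda$ put
$$\varepsilon_n=\delta/|z_n|\le\varepsilon,\qquad \theta_n=\arg(w_n/z_n).$$

Let $S\subset\Lambda$ have at most three elements. For real $v_n$ and $\phi_n$, consider
$$h(s)=\sum_{n\in S}v_n\sin(ns+\phi_n),\qquad h^\theta(s)=\sum_{n\in S}v_n\sin(ns+\phi_n+\theta_n).$$
We claim that
$$|\operatorname{osc}h-\operatorname{osc}h^\theta|\le4\sum_{n\in S}|v_n|\varepsilon_n. \tag{4}$$
For $h\ne0$, put $B=\sum|v_n|/|z_n|$ and use the envelope
$$u=\frac12+\frac1{2B}\sum_{n\in S}\frac{v_n}{|z_n|}\cos(ns+\beta_n).$$
By Eq. (3), the $\beta_n$ can be chosen so that the PRC $z$ gives $H=h/(2B)+\text{const}$. The PRC $w$ then gives $h^\theta/(2B)+\text{const}$, except that each $v_n$ is multiplied by $|w_n/z_n|$. The hypothesis contributes $2B\delta=2\sum|v_n|\varepsilon_n$ to Eq. (4). Removing the factors $|w_n/z_n|$ contributes at most the same amount.

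It remains to show that $\theta_n$ is close to $n\tau$ for all $n\in\Lambda$, or close to $n\tau+\pi$ for all $n\in\Lambda$.

### B. The case of two harmonics

For an integer $k\ge1$ define $\gamma_k(y)=k^2[1-\cos(y/k)]$. We will use the elementary bounds
$$\begin{aligned}
1-\cos y\le\gamma_k(y)&\le y^2/2 &&(y\in\mathbb R),\\
\gamma_k(y)&\ge2y^2/\pi^2 &&(|y|\le\pi k),\\
\sin y\le\gamma_k'(y)&\le y &&(0\le y\le\pi).
\end{aligned}\tag{5}$$

Let $m\ne n$, $g=\gcd(m,n)$, $m=ga$, and $n=gb$. Consider
$$h(s)=b^2\cos(ms+\alpha)+a^2\cos(ns+\beta),\qquad \phi=a\beta-b\alpha .$$
Since $a$ and $b$ are coprime, the pair $(X,Y)=(ms+\alpha,ns+\beta)$ runs modulo $2\pi$ through all solutions of $aY-bX\equiv\phi$. With $y_1=-bX$ and $y_2=aY$ we get
$$\max h=a^2+b^2-D(\phi),\qquad D(\phi)=\min_{y_1+y_2\equiv\phi\ (\mathrm{mod}\ 2\pi)}\big[\gamma_b(y_1)+\gamma_a(y_2)\big].$$
The function $D$ is even and $2\pi$-periodic. The first line of Eq. (5) gives
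$$2-2|\cos(\phi/2)|\le D(\phi)\le\phi^2/4. \tag{6}$$
Applying the same formula to $-h$, we find
$$\operatorname{osc}h=2(a^2+b^2)-G(\phi),\qquad G(\phi)=D(\phi)+D\big(\phi+(a-b)\pi\big).$$

Let $\pi/3\le|\phi|\le2\pi/3$. If $a-b$ is odd, Eq. (6) gives $G(0)\ge2$ and $G(\phi)\le5\pi^2/36$. If $a-b$ is even, it gives $G(0)=0$ and $G(\phi)\ge4-2\sqrt3$. In both cases $|G(\phi)-G(0)|\ge1/2$.

Now suppose that $m,n\in\Lambda$ and $|\theta_m|,|\theta_n|\le1/(2N)$. Passing from $h$ to $h^\theta$ adds $t=a\theta_n-b\theta_m$ to $\phi$, and $|t|\le1$. If $t\neq0$, some positive integer $j$ satisfies $\pi/3\le j|t|\le2\pi/3$. Applying Eq. (4) at $\phi=0,t,\dots,(j-1)t$ gives
$$\tfrac12\le4j\,(b^2\varepsilon_m+a^2\varepsilon_n),$$
so $|t|\le17(b^2\varepsilon_m+a^2\varepsilon_n)$. Dividing by $gab$, we obtain
$$\left|\frac{\theta_n}n-\frac{\theta_m}m\right|\le17N\left(\frac{\varepsilon_m}m+\frac{\varepsilon_n}n\right)\qquad\text{if }|\theta_m|,|\theta_n|\le\frac1{2N}. \tag{7}$$

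### C. The case of three harmonics

To use Eq. (7), we must first align all phases to within $1/(2N)$. The main difficulty is to exclude an inversion of only some of the harmonics.

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. Let $S\subset\{1,\dots,N\}$ have at most three elements. Suppose that the signs $\sigma_n=\pm1$, $n\in S$, are not of the form $\sigma e^{in\tau}$ with $\sigma=\pm1$. Then there are real $v_n$, not all zero, such that*
$$\Big|\max_s\sum v_n\sin ns-\max_s\sum\sigma_nv_n\sin ns\Big|\ge\frac{c_0}{N^2}\sum|v_n| .$$

*Proof.* After rescaling $s$, we may assume that the elements of $S$ have greatest common divisor one. Signs that depend only on the parity of $n$ have the excluded form, with $\tau=0$ or $\tau=\pi$. Hence two elements $m,n$ of equal parity carry opposite signs. Note also that reversing all signs does not change the maximum of an odd function.

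If $m,n$ are odd, take $b^2\sin ms\pm a^2\sin ns$ in the notation of Sec. III B. The two values of $\phi$ are $(b\mp a)\pi/2$, which are $0$ and $\pi$ modulo $2\pi$ in some order. The maxima differ by $D(\pi)\ge2$, while $a^2+b^2\le2N^2$.

If $m,n$ are even, then $S$ has a third element $l$, which is odd. Label $m,n$ so that $\sigma_l=\sigma_m=-\sigma_n$. For the rest of the proof put
$$g=\gcd(l,m),\qquad a=l/g,\qquad b=m/g .$$
Then $g$ is odd and coprime to $n$, and $a-b$ is odd. Let $\|\cdot\|$ denote the distance to $2\pi\mathbb Z$. We will use the harmonics $l$ and $m$ to create a maximum at a chosen point, and then probe it with the harmonic $n$.

*Choice of the point.* For integers $\mu\equiv\nu\equiv1\pmod4$, the number $a\nu-b\mu$ takes every value in $a-b+4\mathbb Z$. Choose them so that $\iota=a\nu-b\mu$ is $1$ or $-1$, and put
$$x_1=\frac{\pi\mu}{2a},\qquad x_2=\frac{\pi\nu}{2b},\qquad L=n|x_2-x_1|=\frac{\pi n}{2ab}.$$
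In the closed middle third of the segment between $x_1$ and $x_2$, choose $x_0$ to maximize $\xi=\operatorname{dist}(nx_0,\pi\mathbb Z)$. On this third, $nx$ covers an interval of length $L/3$. Hence
$$\xi\ge\min(\pi/2,\ L/6). \tag{8}$$

Put $R=\xi+L$, and let $\pi j$ be a multiple of $\pi$ nearest to $nx_0$. Then $|nx_i-\pi j|\le R$ for $i=1,2$. The integers $p=n\mu-2aj$ and $q=n\nu-2bj$ therefore satisfy $|p|\le aR$ and $|q|\le bR$. Since $qa-pb=\iota n$, we get
$$\|nt\|\le R\,\big(b\|at\|+a\|bt\|\big)\qquad\text{for all }t. \tag{9}$$

*A maximum at $x_0$.* For real $x$, let $X,Y\in(-\pi,\pi]$ represent $a(x-x_1)$ and $b(x_2-x)$ modulo $2\pi$. Put $y=(y_1,y_2)=(\iota bX,\iota aY)$. Then
$$\sin ax=\cos X,\qquad \sin bx=\cos Y,\qquad y_1+y_2\equiv\pi/2\pmod{2\pi}.$$
The value $y^0$ at $x_0$ has $y_1^0+y_2^0=\pi/2$ and $y_i^0\in[\pi/6,\pi/3]$. By Eq. (5), the weights $\kappa_1=1/\gamma_b'(y_1^0)$ and $\kappa_2=1/\gamma_a'(y_2^0)$ lie in $[3/\pi,2]$. Define
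$$F(x)=\kappa_1b^2\sin ax+\kappa_2a^2\sin bx=\text{const}-E(y),\qquad E(y)=\kappa_1\gamma_b(y_1)+\kappa_2\gamma_a(y_2).$$
We claim that $E(y)-E(y^0)\ge c|y-y^0|^2$ for every $x$.

If both $|y_i|<\pi/2$, then $y$ lies on the segment $y_1+y_2=\pi/2$, $y_i>0$. Along this segment $E$ is stationary at $y^0$. Its second derivative with respect to $y_1$ is at least $(3/\pi)(\cos y_1+\cos y_2)\ge3/\pi$, and the claim follows.

If some $|y_i|\ge\pi/2$, then $E(y)\ge3/\pi>0.95$, because $\gamma_k$ increases on $[0,\pi k]$ and $\gamma_k(\pi/2)\ge1$. On the other hand, $\gamma_k(t)/\gamma_k'(t)=k\tan(t/2k)\le\tan(t/2)$ for $0<t<\pi$. By convexity of the tangent,
$$E(y^0)\le\tan(\pi/12)+\tan(\pi/6)<0.85 .$$
Hence $E(y)-E(y^0)\ge E(y)/10\ge c|y|^2$ by Eq. (5). Since $|y-y^0|\le2|y|$, the claim holds in this case too.

With $t=x-x_0$ we have $|y_1-y_1^0|\ge b\|at\|$ and $|y_2-y_2^0|\ge a\|bt\|$. The claim and Eq. (9) give
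$$F(x_0)-F(x)\ge c\,\|n(x-x_0)\|^2/R^2. \tag{10}$$

*The probe.* For $\lambda>0$ let $h_\pm(s)=F(gs)\pm\lambda g^2\sin ns$. We first maximize over the points $s$ with $gs\equiv x\pmod{2\pi}$. Since $n$ and $g$ are coprime,
$$\max h_\pm=\lambda g^2+\max_x\,[F(x)-\lambda P_\pm(x)],\qquad P_\pm(x)=\gamma_g\big(\|nx\mp g\pi/2\|\big).$$
By Eq. (5), $|P_\pm(x)-P_\pm(x_0)|\le\pi\|n(x-x_0)\|$. Together with Eq. (10), this gives an absolute constant $C_1$ such that
$$0\le\max h_\pm-\big[\lambda g^2+F(x_0)-\lambda P_\pm(x_0)\big]\le C_1\lambda^2R^2 .$$

Because $g$ is odd, the two numbers $\|nx_0\mp g\pi/2\|$ are $\pi/2-\xi$ and $\pi/2+\xi$ in some order. The last line of Eq. (5) then gives $|P_+(x_0)-P_-(x_0)|\ge2\sin\xi\ge\xi$. Choosing $\lambda=\xi/(2C_1R^2)$, we obtain
$$|\max h_+-\max h_-|\ge\lambda\xi/2 .$$

The coefficients $v_l,v_m,v_n$ of $h_+$ satisfy
$$\frac{|v_l|+|v_m|+|v_n|}{\lambda\xi}\le4C_1(a^2+b^2)\frac{R^2}{\xi^2}+\frac{g^2}{\xi}.$$
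Equation (8) gives $R/\xi\le7+L$ and $1/\xi\le1+4ab/n$. Moreover,
$$a^2+b^2\le2N^2,\qquad (a^2+b^2)L^2\le5n^2,\qquad g^2\le g^2ab=lm\le N^2 .$$
The ratio is therefore at most $CN^2$, which proves the lemma. ∎

**Lemma 2.** *If $\Gamma$ is a sufficiently large absolute constant, then for each nonempty $S\subset\Lambda$ with at most three elements there are $\sigma=\pm1$ and $\tau$ such that*
$$|e^{i\theta_n}-\sigma e^{in\tau}|\le11\sqrt\varepsilon\qquad(n\in S).$$

*Proof.* Let $\Sigma(s)=\sum_{n\in S}|\sin ns|$, and let $\Sigma^*$ be its maximum. Average $\Sigma$ with the weight $1-\cos2ms$ for one $m\in S$, and use
$$|\sin x|=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{\cos2kx}{4k^2-1}.$$
Each term of $\Sigma$ contributes at least $2/\pi$, and the term $n=m$ contributes $8/(3\pi)$. Since $|S|\le3$,
$$\Sigma^*\ge\frac{6|S|+2}{3\pi}>|S|-1+0.12 .$$

For any sine polynomial $h=\sum_{n\in S} v_n\sin ns$ we have
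$$h^\theta(-\tau+\beta)-h^\theta(-\tau-\beta)=2\sum_{n\in S} v_n\sin n\beta\,\cos(\theta_n-n\tau). \tag{11}$$
Choose $v_n=\pm1$ so that $\operatorname{osc}h=2\Sigma^*$. Then choose $\tau,\beta$ so that the left side of Eq. (11) equals $\operatorname{osc}h^\theta$. By Eq. (4),
$$\sum_{n\in S}|\sin n\beta|\,|\cos(\theta_n-n\tau)|\ge\Sigma^*-6\varepsilon .$$
For $6\varepsilon\le0.02$ this forces $|\sin n\beta|\ge0.1$ for every $n\in S$. Subtracting the last inequality from $\Sigma(\beta)\le\Sigma^*$ gives
$$1-|\cos(\theta_n-n\tau)|\le60\varepsilon .$$
Let $\sigma_n$ be the sign of this cosine. Then $|e^{i\theta_n}-\sigma_ne^{in\tau}|\le\sqrt{120\varepsilon}\le11\sqrt\varepsilon$.

Keep this $\tau$, and now let the $v_n$ be arbitrary. Maximizing Eq. (11) over $\beta$ and using Eq. (4), we get
$$\max\sum\sigma_nv_n\sin ns\le\max\sum v_n\sin ns+62\varepsilon\sum|v_n| .$$
Replacing $v_n$ by $\sigma_nv_n$ gives the same inequality with the two maxima exchanged. If $\Gamma>62/c_0$, Lemma 1 shows that $\sigma_n=\sigma e^{in\tau'}$ for some $\sigma$ and $\tau'$. The pair $(\sigma,\tau+\tau')$ has the required property. ∎

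### D. Any number of harmonics

Let $M=\max\Lambda$, and shift $w$ so that $\theta_M=0$. For $n\in\Lambda$ define
$$\zeta_n=-e^{i\pi n/M},\qquad J_n=\Big\{j\in\mathbb Z:\ |e^{i\theta_n}-\zeta_n^{\,j}|\le\frac1{4N}\Big\}.$$
The powers of $\zeta_n$ are $2M$th roots of unity, and distinct such roots are at least $2/N$ apart. Hence $J_n$ is either empty or a single residue class modulo the order of $\zeta_n$.

Given $m,n\in\Lambda$, apply Lemma 2 to $\{m,n,M\}$. The estimate for the harmonic $M$ provides an integer $j$ with $\sigma=(-1)^j$ and $|M\tau-\pi j|\le18\sqrt\varepsilon$. Since $m,n\le M$,
$$|e^{i\theta_k}-\zeta_k^{\,j}|\le29\sqrt\varepsilon\le\frac1{4N}\qquad(k=m,n)$$
for large $\Gamma$. Thus $J_m$ and $J_n$ intersect.

By the Chinese remainder theorem for arbitrary moduli, finitely many residue classes that intersect pairwise have a common element $j$. Replace $w(s)$ by the equivalent function $(-1)^jw(s-\pi j/M)$. Then $|\theta_n|\le1/(2N)$ for all $n\in\Lambda$.

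Now Eq. (7) says that the real intervals with centers $\theta_n/n$ and radii $17N\varepsilon_n/n$ intersect pairwise. They therefore have a common point $\tau$, and
$$|w_n-e^{in\tau}z_n|\le\delta+|z_n|\,|\theta_n-n\tau|\le18N\delta\qquad(n\in\Lambda).$$
Together with the bound for the harmonics outside $\Lambda$, this proves Eq. (2).

### E. Partial inversion

The order $N^2$ is attained by inverting only the fast part of a PRC. Let $N\ge6$ and $M=\lfloor N/2\rfloor$, and put
$$f(s)=\cos s+\cos2s,\qquad z^\pm(s)=f(s)\pm f(Ms).$$
All nonzero Fourier coefficients have modulus $1/2$. The bispectral product $z_n^2\,\overline{z_{2n}}$ is unchanged by a shift and is multiplied by $\sigma$ under $z\mapsto\sigma z$. For $z^+$ and $z^-$ these products are equal at $n=1$ and opposite at $n=M$. Whichever $\sigma$ is chosen, one pair of products differs by $1/4$. For the optimal $(\sigma,\tau)$ this difference is at most $\frac34d_N$, so $d_N(z^+,z^-)\ge1/3$.

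For any envelope, Eq. (1) gives
$$H^\pm(\chi)=H_1(\chi)\pm H_2(M\chi),$$
where $H_1,H_2$ are $2\pi$-periodic and $|H_1''|\le5$. Within distance $\pi/M$ of a maximum point of $H_1$ there is a maximum point of $\pm H_2(M\chi)$. At that point $H_1$ is at most $5\pi^2/(2M^2)$ below its maximum. The minima behave in the same way, so
$$0\le\operatorname{osc}H_1+\operatorname{osc}H_2-W(z^\pm,u)\le5\pi^2/M^2\le270/N^2 .$$
This completes the proof of Theorem 1. ∎

The individual edges distinguish these two PRCs easily. For $u=\frac12+\frac14f(Ms)$ we have $H^\pm(\chi)=\pm f(M\chi)/8$, and the maxima differ by $7/64$ for every $N$. The poor conditioning in this example comes entirely from observing only the widths.

## IV. ENVELOPES WITH FEW PULSES

The optimal envelopes computed in Ref. [10] for the FitzHugh–Nagumo neuron have one or two pulses. That model has an analytic vector field, and hence an analytic effective PRC. We now determine what envelopes of such a simple form can reveal. The lengths and positions of the pulses are free, so the power is not fixed.

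**Theorem 2.** *(a) Two real-analytic PRCs that give equal widths for all bang-bang envelopes with at most two pulses are equivalent.*

*(b) With one pulse this fails, even for trigonometric polynomials of degree two.*

*(c) For every $k\ge1$ there are inequivalent $C^\infty$ PRCs that give equal widths for all bang-bang envelopes with at most $k$ pulses.*

### A. Analytic PRCs

A pulse $[0,r]$ gives $2\pi H(\chi)=h(\chi)$, where $h(\chi)=\int_0^rz(\chi+s)\,ds$. Since $h'(\chi)=z(\chi+r)-z(\chi)$, all one-pulse widths vanish only if $z$ is constant. In proving (a) we may therefore assume that both $z$ and $w$ are nonconstant.

For almost every $r$, all critical points of $h$ are nondegenerate. Indeed, a degenerate one satisfies $z(\chi+r)=z(\chi)$ and $z'(\chi+r)=z'(\chi)$. If these derivatives vanish, then $r$ is a difference of two of the finitely many zeros of $z'$. Otherwise the first equation defines $r$ locally as a smooth function of $\chi$, and the second says that $dr/d\chi=0$. Such values of $r$ have measure zero by Sard's theorem. Fix $r\in(0,2\pi)$ that is nonexceptional for both PRCs.

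Add a second pulse of length $\eta$, centered at $t\in(r,2\pi)$. It changes $h(\chi)$ by $\eta z(\chi+t)+O(\eta^3)$. Expanding near each of the finitely many global extrema of $h$, we obtain, as $\eta\to0^+$,
$$\begin{aligned}2\pi W=\operatorname{osc}h&+\eta\,[z(\chi_++t)-z(\chi_-+t)]\\
&+\frac{\eta^2}2\left[\frac{z'(\chi_++t)^2}{\kappa_+}+\frac{z'(\chi_-+t)^2}{\kappa_-}\right]+O(\eta^3).\end{aligned}\tag{12}$$
Here $\chi_+$ and $\chi_-$ are a global maximum point and a global minimum point of $h$, and $\kappa_\pm=\mp h''(\chi_\pm)>0$. If there are several such points, the pair with the lexicographically largest coefficients is taken.

The same expansion holds for $w$, whose quantities we mark by a tilde. The selected points may depend on $t$, but one choice of $(\chi_\pm,\tilde\chi_\pm)$ occurs for infinitely many $t$. For this choice, analyticity implies that the two bracketed functions in Eq. (12) coincide with those of $w$ for all real $t$.

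Put
$$q_\pm(t)=z'(\chi_\pm+t),\qquad \rho=\sqrt{\kappa_-/\kappa_+},\qquad U=q_+-q_-,\qquad V=\rho q_++q_-/\rho .$$
Differentiating the first bracket gives $U=\tilde U$. The sum
$$\kappa_++\kappa_-=-\int_0^rU\,dt$$
is therefore the same for both PRCs. It is positive, so $U\not\equiv0$. The second bracket equals
$$\frac{q_+^2}{\kappa_+}+\frac{q_-^2}{\kappa_-}=\frac{U^2+V^2}{\kappa_++\kappa_-}.$$
Hence $V^2=\tilde V^2$, and by analyticity $\tilde V=V$ or $\tilde V=-V$.

Replacing $w$ by $-w$ sends $(\tilde q_+,\tilde q_-,\tilde\rho)$ to $(-\tilde q_-,-\tilde q_+,1/\tilde\rho)$. This preserves $\tilde U$ and reverses $\tilde V$, so we may assume $\tilde V=V$. Since $\langle q_+^2\rangle=\langle q_-^2\rangle$, a direct calculation gives
$$\rho-\frac1\rho=\frac{2\langle UV\rangle}{\langle U^2\rangle},\qquad z'(\chi_++t)=\frac{U(t)+\rho V(t)}{1+\rho^2}.$$
The first formula determines $\rho>0$, and the second then determines $z'$ up to a shift. Thus $z'(\chi_++t)=w'(\tilde\chi_++t)$, which proves (a).

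For (b), take $z(s)=\cos s+b\cos2s$ with $0\le b\le1/4$. The pulse $[-r,r]$, $0<r<\pi$, gives
$$2\pi H(\chi)=2\sin r\,[\cos\chi+b\cos r\cos2\chi].$$
This function is even and decreases on $[0,\pi]$. Hence $2\pi W=4\sin r$ for every $b$, although different values of $b$ give inequivalent PRCs.

### B. Smooth PRCs

For (c) we use a standard random construction, in the manner of Ref. [14]. Call a cyclic sequence $\xi\in\{\pm1\}^Q$, $Q\ge2k$, *universal* if, on every set of $2k$ positions, its cyclic shifts display all $4^k$ sign patterns.

A set of $2k$ positions meets at most $4k^2$ of its $Q$ translates. It therefore has at least $Q/(4k^2)$ pairwise disjoint translates. For independent random signs, the probability that $\xi$ is not universal is thus at most
$$Q^{2k}\,4^k\,(1-4^{-k})^{Q/(4k^2)} .$$
This tends to zero as $Q\to\infty$. For large $Q$ there are more than $2Q$ universal sequences. We can therefore choose two of them, $\xi$ and $\xi'$, that are not related by a cyclic shift and a possible overall sign.

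Divide the circle into $Q$ equal cells. Let $\beta\ge0$ be a smooth periodic function whose support is the middle third of the first cell, and define
$$Z_\xi(s)=\sum_{j=0}^{Q-1}\xi_j\,\beta(s-2\pi j/Q),\qquad z_\xi=Z_\xi' .$$

The PRCs $z_\xi$ and $z_{\xi'}$ are inequivalent. Both have zero mean, so an equivalence would integrate to $Z_{\xi'}(s)=\pm Z_\xi(s+\tau)+\text{const}$. The constant is zero, because both functions vanish on more than half of the circle. Their supports then force $\tau$ to be a multiple of $2\pi/Q$, contrary to the choice of $\xi'$.

Consider an envelope with at most $k$ pulses $[t_1,t_2],[t_3,t_4],\dots$. Fix $\chi$, and let $j_i$ be the cell containing $\chi+t_i$. Then
$$2\pi H(\chi+2\pi j/Q)=\sum_i(-1)^i\,\xi_{j_i+j}\,|Z_\xi(\chi+t_i)| .$$
The function $|Z_\xi|$ does not depend on $\xi$. As $j$ varies, a universal sequence assigns all possible signs to the at most $2k$ distinct cells $j_i$. The range of $H$ is therefore the same for $\xi$ and $\xi'$. This proves (c), and shows that both edges of the locking interval coincide as well. ∎

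## V. CONCLUSIONS

In the leading-order phase description, shifts and the inversion of Ref. [10] are the only changes of a nonconstant bang-bang envelope into another that preserve the locking width for all oscillators. By the same argument, the widths determine the effective PRC up to a shift, a sign, and an additive constant. The worst-case error amplification for its first $N$ Fourier coefficients is of order exactly $N^2$. This order is attained by inverting only the fast harmonics, which is an approximate symmetry of the widths.

Two pulses per period are necessary and sufficient to distinguish analytic PRCs, while no fixed number is sufficient for smooth ones. The two-pulse result is a uniqueness statement only, since it uses second derivatives of the width. We have not estimated its sensitivity to noise or the effect of corrections beyond the leading order.
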